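# Smoothed complexity of reaching quadratic convergence without a penalty function, for uniformly regular constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for methods that alternate feasibility restoration and objective minimization give a superlinear rate when the limit is nondegenerate. They do not bound the work done before that rate sets in. We give such a bound when the objective is a smooth nonconvex function plus a small random linear term. We assume Lipschitz continuous Hessians, a bounded feasible set, a uniform linear independence constraint qualification and a feasible starting point. Let $P$ bound the dimensions, the constants in these assumptions and the reciprocal of the noise level. With probability at least $1-1/P$, a randomized method without a penalty function comes within distance $\varepsilon$ of a strict local minimizer of the perturbed problem. It takes $P^{O(1)}+O(\log\log(1/\varepsilon))$ iterations if all constraints are equalities. With $p$ inequalities, the first term becomes the quasi-polynomial $P^{O(1+\log p/\log\log P)}$. Neither second-order sufficiency nor strict complementarity is assumed.

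## 1 Introduction

This paper is concerned with the problem

$$
\begin{array}{ll}
\text{minimize} & f_b(x)=f(x)+b^Tx\\
\text{subject to} & g_i(x)=0\ \ (i\in\mathcal E),\qquad g_i(x)\ge 0\ \ (i\in\mathcal I),
\end{array}\tag{1}
$$

where $f,g_1,\dots,g_m:\mathbf R^n\to\mathbf R$ are smooth and $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$. No convexity is assumed. The vector $b$ represents a small random error in the data, as in the smoothed analysis of Spielman and Teng [16]. It is part of the problem, and the algorithm cannot choose it.

Yamashita and Yabe [18] gave an SQP method that needs no penalty function. One procedure brings the constraint violation below a tolerance, and another reduces the objective within that tolerance. Their analysis has the two parts customary in the subject. The global part concerns accumulation points. The local part gives a superlinear rate if the iterates tend to a point satisfying linear independence, strict complementarity and second-order sufficiency. This leaves open how much work is needed to enter the region of fast convergence.

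Worst-case theory does not answer that question. Its bounds are powers of $1/\varepsilon$, where $\varepsilon$ is the stationarity tolerance. See [4] for a general account and [6, 8] for equality constraints. Dimension-free bounds must have this form [3]. Moreover, computing an exact KKT point of a quadratic function on a box is CLS-complete [11]. Bounds with a term $\log\log(1/\varepsilon)$ are known for strict saddle functions [12], but they assume a quantitative nondegeneracy condition at every nearly stationary point.

Spingarn and Rockafellar [17] showed that nondegeneracy holds for almost every perturbation of a sufficiently smooth problem. Quantitative forms of Sard's theorem [19], however, lose factors exponential in $n$, and this loss is real. Consider

$$
f(x,t)=\sum_{i=1}^k x_i(1-x_i)+t^4+t\Big(\sum_{i=1}^k2^{-i}x_i-\frac12\Big)\quad\text{on }[0,1]^k\times[-1,1].
$$

For every $b$ with $\|b\|_\infty\le1/4$, each vertex $x$, together with its best $t$, is a local minimizer of $f_b$. At one of these vertices the coefficient of $t$ is at most $2^{-k}$ in modulus. The second derivative in $t$ at that minimizer is at most $12\cdot2^{-2k/3}$. Thus noise does not remove nearly degenerate minimizers, and an algorithm has to avoid them.

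We show that it can. Assumption G below requires Lipschitz continuous Hessians, boundedness, uniform linear independence and a feasible starting point, with all constants bounded by a number $P$. Under this assumption, our method reaches the region of quadratic convergence of a strict local minimizer with probability at least $1-1/P$ (Theorem 2). The number of iterations needed is

- polynomial in $P$ if there are no inequality constraints, or at most a fixed power of $\log P$ of them;
- at most $P^{O(1+\log n/\log\log P)}$ in all cases, including the constraints $g(x)=0$, $x\ge0$ of [18].

We know of no earlier bound of either kind, even for a general smooth function on a sphere or a quadratic function on a box. The exponents are large, and we make no claim of practical efficiency.

The method keeps from [18] the alternation of minimization and restoration within a feasibility tolerance. Its new feature is that the linear term follows a random walk that ends at $b$. A nearly degenerate iterate has a competitor of almost equal objective value. Keeping the better of the two after the next step of the walk gives a comparatively large expected decrease. The total decrease is bounded, so this situation is rare. Because the length of the walk is random, it is also unlikely at the final time.

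Several ingredients have precedents. Following the best candidate under a random-walk perturbation is a device of Devroye, Lugosi and Neu [7] in online prediction. Linear tilts driven by Brownian motion underlie Eldan's stochastic localization [9]. The idea that stability under a slowly varying field limits the number of soft modes is familiar in the physics of glasses [13]. Beier and Vöcking [2] proved that random costs isolate the *global* optimum of a discrete problem. Our counting argument over several scales is in the spirit of Etscheid and Röglin [10].

Section 2 fixes the notation and assumptions, and Section 3 states the method. Section 4 analyzes the global phase. Section 5 proves quadratic convergence and the complexity bound. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

## 2 Notations and assumptions

Let $A(x)$ be the Jacobian of $g=(g_1,\dots,g_m)^T$. A subscript $J$ selects the rows or components in $J$. Put

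$$
L_b(x,y)=f_b(x)-y^Tg(x),\qquad H(x,y)=\nabla_x^2L_b(x,y).
$$

The matrix $H$ does not depend on $b$. A KKT point is a *nondegenerate local minimizer* if the active gradients are linearly independent, the active inequalities have positive multipliers, and $H$ is positive definite on the null space of the active gradients. Such a point is a strict local minimizer. Define

$$
\begin{aligned}
\Omega(\delta)&=\{x:\ |g_i(x)|\le\delta\ (i\in\mathcal E),\ \ g_i(x)\ge-\delta\ (i\in\mathcal I)\},\\
I(x,t)&=\mathcal E\cup\{i\in\mathcal I:\ g_i(x)\le t\}.
\end{aligned}
$$

**Assumption G.** An integer $P\ge\max\{100,n,m\}$ with the following properties is known.

**(G1)** A feasible point $x_0$, not depending on $b$, is given. Some closed ball $B$ of radius at most $P$ contains all points within distance $1$ of $\Omega(1/P)$.

**(G2)** The functions $f,g_i$ are twice continuously differentiable. On $B$, their gradients and Hessians have norm at most $P$, and their Hessians are $P$-Lipschitz.

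**(G3)** If $x\in\Omega(1/P)$ and $J\subset I(x,1/P)$, then $\|A_J(x)^Tu\|\ge\|u\|/P$ for all $u$.

**(G4)** $\mathbf E\|b\|\le P$. For each $s\in\mathbf R^n$, the total variation distance between the laws of $b$ and $b+s$ is at most $P\|s\|$.

By compactness, (G3) holds for large $P$ if some $\Omega(\delta)$ with $\delta>0$ is bounded and the active gradients are independent at every feasible point. Condition (G4) holds for $b\sim N(0,\sigma^2\mathrm{Id})$ and for $b$ uniform on $[-\sigma,\sigma]^n$, provided that $\sqrt n/P\le\sigma\le1$.

**Parameters.** Let $p=\min\{n,|\mathcal I|\}$ and $\lambda=\log_3P>4$. Let $\nu$ be the least nonnegative integer with $\lambda^\nu>p$. Thus $\nu=0$ if $p=0$, and $\nu\le1+\log p/\log\lambda$ otherwise. For a positive integer $c$, set

$$
Q=P^c,\quad \mu=P^{-15},\quad \kappa=Q^{-2\nu-2},\quad r=\kappa^2,\quad \eta=\mu r,\quad N=P^{-8}\eta^{-2}.\tag{2}
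$$

We write $O_*(t)$ for a quantity of norm at most $P^at$, where $a$ is an absolute constant that **does not depend on $c$**. For example, $1/\mu=O_*(1)$. Only finitely many exponents $a$ occur below. We fix $c$ as an absolute constant large enough in terms of them. In particular, every quantity $O_*(1/Q)$ that occurs may be taken smaller than any prescribed fixed power of $1/P$.

**Quantities attached to a pair $(x,b)$.** Let $x\in\Omega(r^3)$, and let $b$ be any vector. Put $I=I(x,\kappa)$ and $A=A_I(x)$. By (G3), the matrix $A^+=A^T(AA^T)^{-1}$ exists and $\|A^+\|\le P$. Define the multiplier estimate $y\in\mathbf R^m$ and the projected gradient $q$ by

$$
y_I=(A^+)^T\nabla f_b(x),\qquad y_i=0\ \ (i\notin I),\qquad q=\nabla f_b(x)-A^Ty_I.
$$

Then $Aq=0$. Let $y^-\in\mathbf R^I$ have components $\max\{-y_i,0\}$ on $I\cap\mathcal I$ and $0$ on $\mathcal E$. Put

$$
\chi=(\|q\|^2+\|y^-\|^2)^{1/2}.
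$$

We call $(x,b)$ *stable* if

$$
\|\nabla f_b(x)\|\le P^5,\qquad \chi\le\kappa,\qquad d^TH(x,y)d\ge\frac\mu2\|d\|^2\quad\text{for all }d\in\ker A.\tag{3}
$$

The first condition implies $y=O_*(1)$. Finally, the inequalities that are *weakly active at scale $\ell$* form the set

$$
W(x,b;\ell)=\{i\in\mathcal I:\ |g_i(x)|\le\ell,\ |y_i|\le\ell\}.
$$

## 3 Algorithm of the method

The method maintains a growing list of points of $\Omega(r^3)$ and compares them by objective value alone. All ties are broken by fixed Borel rules.

**[Main Algorithm]**

**(Step 0)** Independently of $b$ and of each other, draw $T$ uniformly from $\{N,\dots,2N-1\}$ and standard Gaussian vectors $\xi_1,\xi_2,\dots$ in $\mathbf R^n$. Put

$$
b_j=b-\eta(\xi_{j+1}+\dots+\xi_T),\qquad 0\le j\le T.
$$

Set $S_0=\{x_0\}$ and $j=0$.

**(Step 1)** Let $x_j$ minimize $f_{b_j}$ over the finite set $S_j$. If $j=T$, go to Step 3.

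**(Step 2)** Apply Minimization Algorithm to $(x_j,b_j)$. Add its trial points to $S_j$ to form $S_{j+1}$. Increase $j$ by one and return to Step 1.

**(Step 3)** If $(x_T,b)$ is not stable, or if $W(x_T,b;Q\kappa)\ne\emptyset$, report failure and stop.

**(Step 4)** With $I$ and $y$ belonging to $(x_T,b)$, start from $w^0=(x_T,y_I)$ and apply Newton's method to

$$
\Phi(x,y_I)=\begin{pmatrix}\nabla f_b(x)-A_I(x)^Ty_I\\ g_I(x)\end{pmatrix}=0.\tag{4}
$$

□

Step 4 is the SQP method with exact Hessians and unit steps on the working set $I$. Since $f_{b_j}(x)=f_b(x)+(b_j-b)^Tx$, the method needs access only to $f_b$, and not to $f$ and $b$ separately.

The next procedure produces at most two trial points. It does not test whether they reduce the objective.

**[Minimization Algorithm]** The input is a pair $(x,b)$ with $x\in\Omega(r^3)$.

**(Step 1)** Put $d_1=-q+A^+y^-$.

**(Step 2)** If $\ker A=\{0\}$, put $d_2=0$. Otherwise let $d_2$ minimize $d^TH(x,y)d$ over the unit vectors of $\ker A$, with its sign chosen so that $\nabla f_b(x)^Td_2\le0$.

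**(Step 3)** For each nonzero $d\in\{d_1,d_2\}$, apply Restoration Algorithm to the step $s=rd/\|d\|$. The points returned are the trial points. □

**[Restoration Algorithm]** The input is a step $s$ at $x$.

**(Step 1)** Define $\tau\in\mathbf R^I$ by $\tau_i=0$ for $i\in\mathcal E$ and $\tau_i=\max\{g_i(x),0\}+(As)_i$ for $i\in I\cap\mathcal I$.

**(Step 2)** Put $u_0=x+s$ and $u_{l+1}=u_l-A^+(g_I(u_l)-\tau)$ for $l=0,1$. Return $u=u_2$. □

## 4 Global convergence

Assumption G is in force throughout this section. Our aim is to show that the test in Step 3 of Main Algorithm is passed with high probability.

### 4.1 Restoration Algorithm and Minimization Algorithm

The first lemma shows that the method is well defined, and that an unstable point has a competitor of nearly equal or smaller value.

**Lemma 1** *Let $x\in\Omega(r^3)$. Every trial point $u$ of $(x,b)$ satisfies $u\in\Omega(r^3)$ and $\|u-x\|\ge0.9r$. If $\|\nabla f_b(x)\|\le P^5$ and $(x,b)$ is not stable, then some trial point satisfies*

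$$
f_b(u)\le f_b(x)+\tfrac12\eta r.\tag{5}
$$

*Proof.* We have $Ad_1=y^-$ and $Ad_2=0$. Hence $As$ and $\tau$ vanish on $\mathcal E$ and are nonnegative on $I\cap\mathcal I$. Since $x\in\Omega(r^3)$,

$$
\tau=g_I(x)+As+O_*(r^3).
$$

Put $e_l=g_I(u_l)-\tau$. Taylor's formula gives $e_0=O_*(r^2)$. From $A(u_{l+1}-u_l)=-e_l$ we obtain

$$
e_{l+1}=g_I(u_{l+1})-g_I(u_l)-A(u_{l+1}-u_l)=O_*(r\|e_l\|).
$$

Thus $e_2=O_*(r^4)$, and so $\|e_2\|\le r^3$. The correction $v=u-x-s$ is $O_*(r^2)$, so $\|v\|\le r/10$. For $i\notin I$ we have $g_i(u)\ge\kappa-2Pr>0$. This proves the first assertion.

Now let $\|\nabla f_b(x)\|\le P^5$, and write $H=H(x,y)$. The vector $v$ lies in the range of $A^T$, so $q^Tv=0$. Therefore

$$
\begin{aligned}
f_b(u)-f_b(x)&=L_b(u,y)-L_b(x,y)+y_I^T(g_I(u)-g_I(x))\\
&=q^Ts+\tfrac12s^THs+y_I^TAs+O_*(r^3)\\
&=\nabla f_b(x)^Ts+\tfrac12s^THs+O_*(r^3).
\end{aligned}\tag{6}
$$

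Suppose that no trial point satisfies (5). We have $\nabla f_b(x)^Td_1=-\chi^2$ and $\|d_1\|\le P\chi$. If $\chi>0$, then (6) for $d_1$ gives

$$
0<-r\chi/P+O_*(r^2).
$$

Hence $\chi=O_*(\kappa^2)\le\kappa$. If $d_2\ne0$, then (6) for $d_2$ and the identity $\eta r=\mu r^2$ give

$$
d_2^THd_2\ge\mu-O_*(r)\ge\mu/2.
$$

Thus (3) holds, and $(x,b)$ is stable. □

### 4.2 The random walk

In Main Algorithm the end of the walk is independent of its increments. For the analysis we prefer the beginning to be independent of them.

Define the *forward experiment* as follows. Draw $b_0$ from the law of $b$, independently of $T,\xi_1,\dots,\xi_{3N}$, and put $b_j=b_{j-1}+\eta\xi_j$. Perform Steps 1 and 2 up to $j=3N$, without stopping at $T$. Then $T$ is independent of the whole sequence $(x_j,b_j)$.

**Lemma 2** *The laws of $(x_T,b_T)$ in Main Algorithm and in the forward experiment are within total variation distance $P^{-2}$.*

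*Proof.* In both cases $(x_T,b_T)$ is the same function of $(T,\xi_1,\dots,\xi_T,b_0)$, and $(T,\xi_1,\dots,\xi_T)$ has the same law. Given these variables, the two conditional laws of $b_0$ differ by the translation $\eta(\xi_1+\dots+\xi_T)$. By (G4) and $\eta\sqrt N=P^{-4}$, the distance is at most

$$
P\eta\,\mathbf E\|\xi_1+\dots+\xi_T\|\le P\eta\sqrt{2Nn}\le P^{-2}.\qquad\square
$$

For the rest of this subsection we work in the forward experiment. Put $\phi_j=\mathbf E f_{b_j}(x_j)$. The following inequality is the main tool.

**Lemma 3** *Let $M\ge1$ and $j+M\le3N$. Let $u\in S_{j+1}$ be determined by $b_0,\dots,b_j$. Then*

$$
\frac{\eta\sqrt M}{\sqrt{2\pi}}\,\mathbf E\|u-x_j\|\le\phi_j-\phi_{j+M}+\frac12\mathbf E\big[f_{b_j}(u)-f_{b_j}(x_j)\big].\tag{7}
$$

*Moreover, $\phi_j$ is nonincreasing and $\phi_0-\phi_{3N}\le P^3$.*

*Proof.* Write $F=f_{b_{j+M}}$. Both $u$ and $x_j$ belong to $S_{j+M}$, so

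$$
F(x_{j+M})\le\min\{F(u),F(x_j)\}=\frac{F(u)+F(x_j)}2-\frac{|F(u)-F(x_j)|}2.
$$

Condition on $b_0,\dots,b_j$. The means of $F(u)$ and $F(x_j)$ are then $f_{b_j}(u)$ and $f_{b_j}(x_j)$. The difference $F(u)-F(x_j)$ is Gaussian with standard deviation $\eta\sqrt M\|u-x_j\|$. Whatever its mean, the expected modulus of a Gaussian variable is at least $\sqrt{2/\pi}$ times its standard deviation. Taking expectations gives (7).

The choice $u=x_j$ shows that $\phi_j$ is nonincreasing. Next, $\mathbf E\|b_j\|\le P+1$ for all $j\le3N$, and $\phi_0=\mathbf Ef_{b_{3N}}(x_0)$. Since $x_0,x_{3N}\in B$,

$$
\phi_0-\phi_{3N}\le2P\,(P+\mathbf E\|b_{3N}\|)\le P^3.\qquad\square
$$

We apply (7) twice, first to a trial point and then to an earlier iterate.

**Lemma 4** *Let $0\le M\le N$ be an integer and $\rho=\eta\sqrt M$. Each of the following events has probability at most $P^{-3}$:*

(i) *$(x_{T-M},b_{T-M})$ is not stable;*

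(ii) *$\|x_T-x_{T-M}\|>P^{15}\rho$;*

(iii) *$\|b_T-b_{T-M}\|>P^4\rho$.*

*Proof.* (i) Let $R_j$ be the event that some trial point of $(x_j,b_j)$ satisfies (5). Let $u$ be such a point on $R_j$, and let $u=x_j$ otherwise. Inequality (7) over one step and Lemma 1 give

$$
\phi_j-\phi_{j+1}\ge\Big(\frac{0.9}{\sqrt{2\pi}}-\frac14\Big)\eta r\Pr(R_j)\ge\frac{\eta r}{10}\Pr(R_j).
$$

We average over the $N$ values of $T$. Since $N\eta r=P^7$,

$$
\Pr(R_{T-M})\le\frac{10P^3}{N\eta r}=10P^{-4}.
$$

Also $\mathbf E\|\nabla f_{b_j}(x_j)\|\le2P+1$, so this norm exceeds $P^5$ with probability at most $3P^{-4}$. By Lemma 1, event (i) has probability at most $13P^{-4}\le P^{-3}$.

(ii) We may assume $M\ge1$. Take $u=x_{j-M}$ in (7). The increments after time $j-M$ are centered and independent of $u$, so $\mathbf Ef_{b_j}(u)=\phi_{j-M}$. Hence

$$
\mathbf E\|x_j-x_{j-M}\|\le\frac{\sqrt{2\pi}}\rho(\phi_{j-M}-\phi_{j+M}).
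$$

In the sum over $N\le j<2N$, each difference $\phi_i-\phi_{i+1}$ occurs at most $2M$ times. Therefore

$$
\mathbf E\|x_T-x_{T-M}\|\le\frac{\sqrt{2\pi}}\rho\cdot\frac{2MP^3}N\le6P^{11}\rho,
$$

and Markov's inequality applies.

(iii) This follows from $\mathbf E\|b_T-b_{T-M}\|\le\sqrt n\,\rho$ and Markov's inequality. □

If there are no inequalities, Lemmas 2 and 4(i) already complete the analysis of the global phase.

### 4.3 Weakly active constraints

A weakly active constraint need not produce a competitor satisfying (5), so a further argument is needed. The next two lemmas concern arbitrary stable pairs. Primes mark the quantities attached to $(x',b')$.

**Lemma 5** *If $(x,b)$ and $(x',b')$ are stable, then*

$$
y'-y=O_*(\|x'-x\|+\|b'-b\|+\kappa).
$$

*Proof.* Both multipliers are $O_*(1)$, so we may assume $\|x'-x\|\le1/(2P^2)$. Then $I\cup I'\subset I(x,1/P)$, and $y'-y$ is supported on this set. By the definition of $q$ and $q'$,

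$$
A(x)^T(y'-y)=\nabla f_{b'}(x')-\nabla f_b(x)-(A(x')-A(x))^Ty'-q'+q.
$$

The result follows from (G2), (G3) and (3). □

We now show that, once the working set is prescribed, few linear terms make given constraints weakly active.

**Lemma 6** *Let $\bar x\in\Omega(r^3)$, $\kappa\le\ell\le1/Q$ and $\emptyset\ne W\subset J\subset\{1,\dots,m\}$. Let $Z$ be the set of vectors $b$ for which there is a stable pair $(x,b)$ with*

$$
\|x-\bar x\|\le1/Q,\qquad I(x,\kappa)\subset J,\qquad |g_i(x)|\le\ell\ \ (i\in J),\qquad |y_i|\le\ell\ \ (i\in W).
$$

*Under any Gaussian law with covariance $\rho^2\mathrm{Id}$, the set $Z$ has probability at most $\big(O_*(\ell/\rho)\big)^{|W|}$.*

*Proof.* The set $Z$ is a projection of a Borel set and is therefore Lebesgue measurable. Assume that it is nonempty. Then $J\subset I(\bar x,1/P)$. By (G3), the range $V$ of $A_W(\bar x)^T$ has dimension $|W|$. We claim that every section of $Z$ parallel to $V$ has diameter $O_*(\ell)$.

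Let $b,b'\in Z$ with $b'-b=A_W(\bar x)^T\beta$, and let $x,x'$ be corresponding points. Put

$$
h=x'-x,\qquad \alpha=\|h\|+\|b'-b\|,\qquad \omega=\ell+\alpha/Q.
$$

We have $\|h\|\le2/Q$ and $\beta=O_*(\alpha)$. Lemma 5 gives $y'-y=O_*(\alpha+\kappa)$. With $H=H(x,y)$, Taylor's formula yields

$$
q'-q=Hh+A_W(\bar x)^T\beta-A(x')^T(y'-y)+O_*(\|h\|^2).
$$

Replacing $\bar x$ and $x'$ by $x$ in the two Jacobians causes an error $O_*(\omega)$. Extend $\beta$ by zeros to $J$, and put $\zeta=(y'-y)_J-\beta$. Since $y$ and $y'$ are supported on $J$,

$$
Hh=A_J(x)^T\zeta+O_*(\omega).\tag{8}
$$

We also have

$$
A_J(x)h=g_J(x')-g_J(x)+O_*(\|h\|^2)=O_*(\omega).
$$

Since $J\subset I(x,1/P)$, condition (G3) gives $h=h_0+O_*(\omega)$ with $h_0\in\ker A_J(x)\subset\ker A_I(x)$. Multiplying (8) by $h_0^T$ and using (3), we obtain

$$
\frac\mu2\|h_0\|^2\le h_0^THh_0=O_*(\omega\|h_0\|).
$$

Thus $h=O_*(\omega)$. Now (8) and (G3) give $\zeta=O_*(\omega)$. On $W$ we have $|y_i'-y_i|\le2\ell$, so $\beta=O_*(\omega)$ as well. Altogether,

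$$
\alpha=O_*(\ell)+O_*(\alpha/Q).
$$

The last term is at most $\alpha/2$, so $\alpha=O_*(\ell)$. This proves the claim.

Each section therefore lies in a $|W|$-dimensional cube of side $O_*(\ell)$. The Gaussian components in $V$ and $V^\perp$ are independent, and the component in $V$ has density at most $\rho^{-|W|}$. Fubini's theorem completes the proof. □

### 4.4 Global convergence of Main Algorithm

There are exponentially many working sets, so we cannot sum the bound of Lemma 6 over all of them. However, over a short part of the walk, only constraints that are already weakly active can change their status. This allows us to reduce their number one scale at a time.

**Theorem 1** *Under Assumption G, Main Algorithm passes the test in Step 3 with probability at least $1-1/P$. The probability is over $b$ and the random choices in Step 0.*

*Proof.* We work in the forward experiment. Write $I_j=I(x_j,\kappa)$ and $W_j(\ell)=W(x_j,b_j;\ell)$. For $0\le k\le\nu$, put

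$$
\ell_k=Q^{-2k-1},\qquad \rho_k=\ell_k/Q,\qquad M_k=\rho_k^2/\eta^2.
$$

Then $\ell_\nu=Q\kappa$ and $\eta\le\kappa\le\rho_k\le P^{-4}$. All these numbers are powers of $P$, so $M_k$ is an integer between $1$ and $N$.

Fix $k<\nu$ and put $a=T-M_k$. Let $G_k$ be the event that $(x_a,b_a)$ and $(x_T,b_T)$ are stable and that

$$
\|x_T-x_a\|\le P^{15}\rho_k,\qquad \|b_T-b_a\|\le P^4\rho_k.
$$

We shall prove

$$
\Pr\Big(G_k\ \text{ and }\ |W_T(\ell_{k+1})|>|W_T(\ell_k)|/\lambda\Big)\le P^{-3}.\tag{9}
$$

On $G_k$, condition (G2) and Lemma 5 show that each $g_i$ and each $y_i$ changes by $O_*(\rho_k)\le\ell_k/4$ between times $a$ and $T$. With $U=W_a(\ell_k/2)$, it follows that

$$
W_T(\ell_{k+1})\subset U\subset W_T(\ell_k).\tag{10}
$$

On $G_k$ we also have

$$
I_T\setminus U=I_a\setminus U.\tag{11}
$$

To see this, let $i\in\mathcal I\setminus U$.

- If $i\in I_a$, then $|g_i(x_a)|\le\kappa$, so $|y_i|>\ell_k/2$ at time $a$. This multiplier is still nonzero at time $T$, which forces $i\in I_T$.
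- If $i\notin I_a$, then $y_i=0$ at time $a$, so $g_i(x_a)>\ell_k/2$. Hence $g_i(x_T)>\ell_k/4\ge\kappa$, and $i\notin I_T$.

Put $W=W_T(\ell_{k+1})$ and $J=I_T\cup W$. Condition on $T$ and on $b_0,\dots,b_a$. This fixes $x_a$, $I_a$ and $U$, while $b_T$ is Gaussian with covariance $\rho_k^2\mathrm{Id}$.

By (10) and (11), on $G_k$ the pair $(J,W)$ is determined by assigning each element of $U$ to $W$, to $J\setminus W$, or to neither. It therefore belongs to a fixed list of $3^{|U|}$ pairs. If $W\ne\emptyset$, then on $G_k$ the vector $b_T$ lies in the set $Z$ of Lemma 6 for this pair, with $\bar x=x_a$ and $\ell=\ell_{k+1}$. Since $\ell_{k+1}/\rho_k=1/Q$, for each fixed pair this set has conditional probability at most $P^{-4|W|}$.

Let $t=\max\{1,|U|/\lambda\}$. Then $3^{|U|}\le3^{\lambda t}=P^t$. The conditional probability that $G_k$ occurs and $|W|\ge t$ is thus at most

$$
P^tP^{-4t}\le P^{-3}.
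$$

If $|W|<t$, then $|W|\le|U|/\lambda$, because $|W|$ is an integer. Together with (10), this proves (9).

By Lemma 4 and (9), outside an event of probability $(4\nu+1)P^{-3}$, the pair $(x_T,b_T)$ is stable and

$$
|W_T(\ell_{k+1})|\le|W_T(\ell_k)|/\lambda\qquad(0\le k<\nu).
$$

Condition (G3) gives $|W_T(\ell_0)|\le p$. Hence $|W_T(\ell_\nu)|\le p/\lambda^\nu<1$, and the test is passed.

Finally, $\nu\le p\le P$. By Lemma 2, the failure probability of Main Algorithm is at most

$$
(4\nu+1)P^{-3}+P^{-2}\le6P^{-2}\le1/P.\qquad\square
$$

## 5 Quadratic convergence of Main Algorithm

We use the Newton–Kantorovich theorem [15, Theorem 12.6.2] in the following form. Suppose that $\Phi'$ is $\gamma$-Lipschitz on the closed unit ball about $w^0$, that $\|\Phi'(w^0)^{-1}\|\le\alpha$, and that the first Newton step has length at most $\beta\le1/4$. If $\alpha\beta\gamma\le1/4$, then the Newton iterates $w^l$ are well defined and converge to a zero $w^*$ of $\Phi$, with

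$$
\|w^l-w^*\|\le4\beta\,2^{-2^l}\qquad(l\ge0).\tag{12}
$$

The next lemma is deterministic. It shows that the test in Step 3 never accepts wrongly.

**Lemma 7** *Assume* (G1)–(G3). *Let $(x,b)$ be stable, with $W(x,b;Q\kappa)=\emptyset$. Then Newton's method for* (4), *started at $w^0=(x,y_I)$, converges Q-quadratically to a point $w^*=(x^*,y_I^*)$, and $\|w^l-w^*\|\le2^{-2^l}$. The point $x^*$ is a nondegenerate local minimizer of* (1) *with active set $I$.*

*Proof.* By (3) and the definition of $I$, we have $\Phi(w^0)=O_*(\kappa)$. A linear system with matrix $\Phi'(w^0)$ has the form

$$
Hh-A^T\zeta=a_1,\qquad Ah=a_2,
$$

where $H=H(x,y)$. Write $h=A^+a_2+h_0$ with $h_0\in\ker A$. Multiplying the first equation by $h_0^T$ and using (3) gives $h_0=O_*(\|a_1\|+\|a_2\|)$. By (G3), the same bound holds for $\zeta$. Hence $\Phi'(w^0)$ is invertible and its inverse is $O_*(1)$.

By (G1) and (G2), $\Phi'$ is $O_*(1)$-Lipschitz on the unit ball about $w^0$. Thus (12) holds with $\beta=O_*(\kappa)\le1/4$, and $w^*-w^0=O_*(\kappa)$. In particular, $\Phi'(w^*)$ is invertible, so the convergence is Q-quadratic.

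Let $i\in I\cap\mathcal I$. Then $|g_i(x)|\le\kappa$, and the hypothesis on $W$ gives $|y_i|>Q\kappa$. Since $y_i\ge-\kappa$ by (3), we have $y_i>Q\kappa$, and so $y_i^*\ge Q\kappa/2$. If $i\notin I$, then $y_i=0$. Hence $g_i(x)>Q\kappa$ and $g_i(x^*)\ge Q\kappa/2$.

Thus $x^*$ is a strictly complementary KKT point with active set $I$. Its active gradients are independent by (G3).

Finally, extend $y_I^*$ by zeros to $y^*$. A unit vector $d\in\ker A_I(x^*)$ is within $O_*(\kappa)$ of $\ker A$, and $H(x^*,y^*)=H+O_*(\kappa)$. Therefore

$$
d^TH(x^*,y^*)d\ge\mu/2-O_*(\kappa)\ge\mu/4.\qquad\square
$$

We count work in exact real arithmetic. Drawing a random sample and computing a symmetric eigendecomposition of order at most $n$ count as single operations. An evaluation returns $f_b$, $g$ and their first two derivatives at one point.

**Theorem 2** *There is an absolute constant $C$ such that the following hold under Assumption G.*

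(i) *Steps 0–3 of Main Algorithm use at most $P^{C(\nu+1)}$ evaluations and operations. Here $\nu=0$ if there are no inequalities, and otherwise*

$$
\nu\le1+\frac{\log p}{\log\log_3P},\qquad p=\min\{n,|\mathcal I|\}.
$$

(ii) *Step 4 is reached with probability at least $1-1/P$.*

(iii) *Whenever Step 4 is reached, its iterates converge Q-quadratically to a nondegenerate local minimizer of* (1) *and its multiplier. For every $\varepsilon\in(0,1/2)$, their error is at most $\varepsilon$ after $\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations.*

*Proof.* By (2), Step 2 is performed fewer than $2N=2P^{22}Q^{8(\nu+1)}$ times. Each pass needs a bounded number of evaluations and $P^{O(1)}$ operations. Step 1 scans at most $4N$ points, whose values of $f_b$ have been stored. This proves (i). Part (ii) is Theorem 1, and part (iii) is Lemma 7. □

Assumption G remains valid when $P$ is increased. If the method is restarted with $P$ doubled after each failure, then the first $j+1$ runs all fail with probability at most $2^{-j}/P$. The restarted method therefore reaches Step 4 almost surely.

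For the problem shown to be CLS-complete in [11], the final phase is finite.

**Corollary 1** *Let $f$ be a quadratic polynomial with coefficients in $[-1,1]$. Let $b\sim N(0,\sigma^2\mathrm{Id})$ with $0<\sigma\le1$, and let $P\ge100n^2/\sigma$ be an integer. With probability at least $1-1/P$, an exact strict local minimizer of $f_b$ on $[0,1]^n$ is found in $P^{O(1+\log n/\log\log P)}$ operations.*

*Proof.* Use the constraints $x_i\ge0$ and $1-x_i\ge0$. Their values cannot both be at most $1/P$, so the rows in (G3) are orthonormal. Take $x_0=0$, and let $B$ be the ball of radius $2\sqrt n+1$ about the origin. Conditions (G1), (G2) and (G4) are then immediate. System (4) is linear, so one Newton step solves it. □

## 6 Concluding remarks

We have bounded the length of the global phase for uniformly regular constraints and a randomly perturbed objective. Strict complementarity and second-order sufficiency, which are hypotheses of the local theorem in [18], are here conclusions about the point found. The bound concerns the method of Section 3, and we do not claim it for the method of [18].

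**A constraint qualification is needed.** Consider minimizing $-t$ subject to

$$
x_i(x_i-t)=0\ \ (1\le i\le n),\qquad a^Tx=\beta t,\qquad 0\le t\le1,
$$

with $(a,\beta)$ scaled to unit length. The feasible set consists of the origin and one segment for each solution of $a^Tx=\beta$ in $\{0,1\}^n$. Let $b$ be uniform on $[-1/(2n+2),\,1/(2n+2)]^{n+1}$. Then (G1), (G2) and (G4) hold with $P$ polynomial in $n$. The perturbed objective decreases strictly along every segment. So all local minimizers have $t=1$ if the equation is solvable, and $t=0$ otherwise. Without (G3), a result like Theorem 2 would therefore decide SUBSET SUM in randomized quasi-polynomial time.

**The walk also applies to discrete local search.** Lemmas 2 and 3 do not depend on how the trial points are produced. Let the cost $b^Tx$ be minimized locally over a subset of $\{0,1\}^n$ with a given starting point, where $b$ satisfies (G4) and $P\ge\max\{100,n\}$. Take as the trial point a cheaper neighbor, whenever one exists, and put $\eta=P^{-14}$ and $N=P^{20}$. Distinct points are at distance at least $1$. By (7), in the forward experiment $x_T$ has a cheaper neighbor with probability at most

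$$
\sqrt{2\pi}\,P^3/(N\eta)\le3P^{-3}.
$$

By Lemma 2, an exact local optimum is thus found with probability at least $1-1/P$, using at most $2P^{20}$ neighborhood searches. This covers local maximum cut with perturbed edge weights on any graph. It does not bound the running time of the ordinary flip method, which is the subject of [1, 5, 10].

**Two questions remain open.** Our bound is only quasi-polynomial when there are many inequalities. The loss comes entirely from the $\nu$ scales in the proof of Theorem 1, and we do not know whether it can be avoided. Weak activity is also the case in which checking local optimality is hard [14]. We also do not know whether (G3) can be replaced by a random perturbation of the right-hand sides of the constraints, as it can in the qualitative theory of [17].
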